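# Voting in Games by Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friedman and Mezzetti showed that players who occasionally sample new actions, and keep those that pay more, settle on the best convention when they all agree which one it is. We ask how such players choose when they disagree. We assume that preferences are strict and that mistakes are rarer than sampling by all players at once. When every convention is better for everyone than any miscoordination, the players behave in the long run as if they held a sequence of pairwise votes. If a player's miscoordination payoff is a common nondecreasing function of the number who share his action, the votes are by majority and the stochastically stable conventions form the top cycle. With four or more conventions, no miscoordination payoffs ensure Pareto optimality for all preferences.

We then let a designer choose which action profiles count as agreements and how disagreement is penalized. With four or more players, a social choice rule can be obtained as the exact limiting distribution of play if and only if it is unanimous and its probabilities are rational numbers. With two or three players and at least three outcomes, these conditions are not sufficient.

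## 1 Introduction

People who need a common standard often differ about which standard it should be. Sometimes they vote. At other times no procedure exists, and each person simply follows his habit, tries something else now and then, and keeps it if it works better. A group of the second kind also turns its members' preferences into a collective choice. In this paper we ask what social choice rule it is using.

Our players follow the better-reply dynamics with mistakes and simultaneous sampling of Friedman and Mezzetti [7] (FM henceforth).¹ They observe only their own payoffs and make only ordinal comparisons. FM proved that if one action profile is strictly best for everyone, it receives all the mass in the limit as sampling becomes rare. They also considered diagonal dominating, partial coordination games, in which everybody wants to coordinate but rankings of the conventions may differ. For these games they stated that only Pareto optimal conventions survive, and gave an example in which some Pareto optimal conventions do not.

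We determine the limiting distribution in these games when rankings are strict. Suppose that all players happen to sample a rival convention at once. Those who prefer it keep the new action, and the others return to the old one. The resulting profile is a ballot, in which each player displays the convention he prefers. It is also a state of miscoordination, and the way the players recover from it counts the ballot. If payoffs under miscoordination are constant, or are a common nondecreasing function of the size of one's own group, the minority joins the majority. A Condorcet winner then receives all the mass, and in general the surviving conventions are exactly the top cycle.

Sampling therefore inherits the defects of voting. We give a two-player game in which a strictly Pareto dominated convention has limiting mass 1/9, so Theorem 8 of FM does not hold as stated. We replace it with a characterization of the sets of conventions that can survive. We also show that, with at least four conventions, every specification of miscoordination payoffs lets a Pareto dominated convention survive for some preferences.

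These restrictions disappear in a larger class of coordination games. Let a designer who does not know the preferences choose the action profiles that count as agreements, the outcome of each agreement, and individual penalties for disagreement. Every agreement must be a strict Nash equilibrium whatever the preferences, so that players sampling one at a time could convey no information at all. With simultaneous sampling and at least four players, the designer can nevertheless implement exactly the unanimous rules whose probabilities are rational. Four players is the sharp threshold when there are at least three outcomes.

The closest work on voting is by Okada and Sawa [10], who study the stochastic stability of policies when a status quo faces random challengers under a quota rule. Brandl and Brandt [2] obtain maximal lotteries from an urn process driven by pairwise choices. Both papers take a procedure for collective choice as given, whereas ours emerges from individual trial and error. The closest work on implementation is by Cabrales and Serrano [3], [4], which we discuss in Section 5. Pradelski and Young [11] obtain efficient equilibrium selection from a different payoff-based rule, which uses cardinal payoffs.

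Section 2 describes the dynamics. Section 3 derives the voting representation and majority rule, Section 4 treats Pareto optimality, and Section 5 treats implementation. Section 6 concludes.

¹ All references to FM are to the working paper version.

## 2 The Model

Let $\langle N,A,\pi\rangle$ be a finite game with players $N=\{1,\dots,n\}$, $n\ge 2$, action profiles $A=\prod_i A_i$, and payoffs $\pi_i$. The *distance* $d(a,b)$ is the number of coordinates in which $a$ and $b$ differ. Profiles at distance one are *adjacent*.

**Definition 1** (FM, Definition 5) *At the state $a\in A$, each player $i$ independently samples each action other than $a_i$ with probability $\varepsilon$, and plays $a_i$ with the remaining probability. Call the profile $b$ that is played the trial. A player with $b_i\ne a_i$ adopts $b_i$ if $\pi_i(b)>\pi_i(a)$. Otherwise he adopts it by mistake, independently, with probability $\varepsilon^L$, where $L>n$ is a fixed integer.*

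The bound on $L$ is FM's requirement that a mistake be less likely than sampling by everyone at once.

For small $\varepsilon>0$ the process is irreducible, and its transition probabilities $p_\varepsilon(a,a')$ are polynomials in $\varepsilon$ with integer coefficients. Its stationary distribution $\mu_\varepsilon$ is therefore a bounded rational function of $\varepsilon$ with rational coefficients. Hence the *limiting distribution* $\mu=\lim_{\varepsilon\to0}\mu_\varepsilon$ exists and has rational entries, and $\mu_\varepsilon=\mu+O(\varepsilon)$. A state is *stochastically stable*, or briefly *stable*, if it has positive mass under $\mu$.

A trial $b$ is *effective* at $a$ if $\pi_i(b)>\pi_i(a)$ for some $i$ with $b_i\neq a_i$. Its *result* is the state reached when exactly these players adopt. The *order* $\rho(a)$ is the least distance from $a$ to an effective trial, and is infinite if there is none. Effective trials at that distance are *leading*, and $c(a)$ is their number.

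The trial $b$ has probability $\varepsilon^{d(a,b)}(1+O(\varepsilon))$, and a mistake occurs in a given period with probability $O(\varepsilon^{L+1})$. Thus, when $\rho(a)$ is finite,

$$1-p_\varepsilon(a,a)=c(a)\,\varepsilon^{\rho(a)}\,(1+O(\varepsilon)).\tag{1}$$

The *leading chain* selects a leading trial uniformly at random and moves to its result. At states of finite order, its transition probabilities are the limits of those of the true process conditional on a change of state. A *leading path* is a path of this chain that has positive probability. At a state of order one, the leading moves are the single-player improvements.

We use two elementary facts. The second is essentially Theorem 7 of FM.

**Lemma 1** *Suppose that the largest order $\rho^*$ of any state is finite. Suppose also that the leading chain has a unique recurrent class, and that this class contains a state of order $\rho^*$. Let $\nu$ be the stationary distribution of the leading chain. Then $\mu(a)$ is proportional to $\nu(a)/c(a)$ on the states of order $\rho^*$, and is zero elsewhere.*

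**Proof.** Let $\nu_\varepsilon$ be the distribution proportional to $\mu_\varepsilon(a)(1-p_\varepsilon(a,a))$. It is stationary for the process observed at its changes of state. Every limit point of $\nu_\varepsilon$ is therefore stationary for the leading chain, so $\nu_\varepsilon\to\nu$. The conclusion follows from (1). ■

**Lemma 2** *Suppose that $\pi$ is constant on a nonempty set $Y\subseteq A$, and that every player strictly prefers the states in $Y$ to all others. Then $\mu(Y)=1$.*

**Proof.** From any state outside $Y$, the process enters $Y$ with probability at least $\varepsilon^n/2$ when $\varepsilon$ is small. Leaving $Y$ requires a mistake. Equating the stationary flows in the two directions gives $\mu_\varepsilon(A\setminus Y)=O(\varepsilon^{L+1-n})$. ■

## 3 Conventions and Voting

Section 3.1 reduces the dynamics to a sequence of pairwise votes. Section 3.2 gives conditions under which the votes are by majority.

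### 3.1 The Voting Chain

**Definition 2** *In a convention game all players have the same finite action set $X$, with $|X|=m\ge2$. The convention $x\in X$ is the profile $(x,\dots,x)$. Every player strictly prefers every convention to every off-diagonal profile, and no player is indifferent between two conventions.*

These are FM's diagonal dominating, partial coordination games with strict rankings. Since only ordinal comparisons matter, such a game has two independent ingredients: the off-diagonal payoffs, and the profile $P=(P_1,\dots,P_n)$ of strict rankings of $X$. An element ranked first by everyone is a *common favorite*.

For $x\ne y$, the *ballot* $s_P(x,y)=s_P(y,x)$ is the profile at which each player chooses whichever of $x$ and $y$ he prefers.

Let $h_\varepsilon(a,z)$ be the probability that $z$ is the first convention visited, counting time zero, when the process starts at $a$. This is a bounded rational function of $\varepsilon$, so it has a limit $h(a,z)$. Transitions out of off-diagonal states do not involve $P$, and so $h$ does not depend on $P$. If the leading chain started at $a$ reaches the diagonal almost surely, then $h(a,\cdot)$ is its hitting distribution, because the probability of each finite leading path converges.

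Define the *voting chain* on $X$ by

$$V_P(x,z)=\frac1{m-1}\sum_{y\ne x}h\big(s_P(x,y),z\big).$$

In this chain the incumbent meets a random challenger, everyone votes sincerely, and the fixed rule $h$ names the next incumbent.

**Theorem 3** *In any convention game, $\mu$ is concentrated on the conventions and is the unique stationary distribution of $V_P$.*

**Proof.** For $x\neq y$, rows $x$ and $y$ of $V_P$ are both bounded below by $h(s_P(x,y),\cdot)/(m-1)$. Any two conventions thus have a common successor, so $V_P$ has only one recurrent class.

An off-diagonal state $a$ is within distance $n-1$ of the convention $a_1$. It therefore moves to the diagonal with probability at least $\varepsilon^{n-1}/2$. The only trials that can be effective at a convention are other conventions, so a convention is left with probability $O(\varepsilon^n)$. Equating flows shows that the off-diagonal mass is $O(\varepsilon)$.

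Now observe the process only when it is on the diagonal. The restriction of $\mu_\varepsilon$ to the diagonal is invariant for the resulting chain. At the convention $x$, the convention $y$ is the trial with probability $\varepsilon^n$, and barring mistakes the next state is then $s_P(x,y)$. So the observed chain moves from $x$ to $z\ne x$ with probability

$$\sum_a p_\varepsilon(x,a)h_\varepsilon(a,z)=\varepsilon^n\big[(m-1)V_P(x,z)+O(\varepsilon)\big].$$

Dividing its balance equations by $\varepsilon^n$ and letting $\varepsilon\to0$ gives the balance equations of $V_P$. ■

Say that $y$ *overwhelms* $x$ if at least $n-1$ players prefer $y$ to $x$. In that case the ballot either is the convention $y$ or is an off-diagonal state adjacent to it. Hence

$$y\text{ overwhelms }x\quad\Longrightarrow\quad h(s_P(x,y),y)>0.\tag{2}$$

### 3.2 Majority Rule

Let $k_i(a)$ be the number of players, including $i$, who choose the action $a_i$ at $a$.

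**Definition 3** *A convention game is conformist if there is a nondecreasing function $f$ such that $\pi_i(a)=f(k_i(a))$ for every player $i$ and every off-diagonal $a$.*

The simplest example pays zero whenever coordination fails. The *top cycle* of $P$ is the smallest nonempty subset of $X$ whose members each beat every nonmember by a strict majority.

**Theorem 4** *In a conformist convention game, $\mu$ is the stationary distribution of the following chain: the incumbent meets a uniformly drawn challenger, the one preferred by a majority becomes the incumbent, and ties are broken by a fair coin. The stable conventions are exactly the top cycle. In particular, a strict Condorcet winner has mass one.*

**Proof.** Consider a state at which $k$ players choose $y$ and $l=n-k$ choose $x$, where $k\ge l\ge1$. Put $f(n)=\infty$, which correctly describes comparisons made from off-diagonal states. For $j<n$, let $j^+$ be the least integer above $j$ with $f(j^+)>f(j)$. Then $l^+\le k^+$. Set

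$$\delta=\max\{1,\;l^+-k\},$$

and note that $\delta\le l$ and $\delta\le k^+-k$.

If $\delta$ of the $x$-players sample $y$ and nobody else samples, all the samplers gain. Now take any trial with $d\le\delta$ samplers in which some sampler $i$ gains. There are three cases.

(a) Player $i$ moves from $x$ to a third action. This requires $d\ge l^+>\delta$, which is impossible.

(b) Player $i$ moves from $x$ to $y$. If $\delta=1$, he is the only sampler. If $\delta>1$, at least $l^+=k+\delta$ players must choose $y$ in the trial. Either way there are exactly $\delta$ samplers, all moving from $x$ to $y$.

(c) Player $i$ moves away from $y$. This requires $l+d\ge k^+$. When $k>l$, it gives $d>k^+-k\ge\delta$, which is impossible.

So when $k>l$, every leading move transfers players from $x$ to $y$ and changes nothing else. By induction the leading chain reaches the convention $y$.

When $k=l$, cases (a) and (b) apply to both groups. Every leading move then transfers $\delta$ players from one group to the other, and the two directions are equally likely.

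Thus $h$ counts ballots by majority with fair tie-breaking, and Theorem 3 gives the first claim. A set is closed for this chain exactly when each of its members strictly beats every nonmember. The unique recurrent class is the smallest nonempty closed set, which is the top cycle. ■

When there are no majority ties, the masses in Theorem 4 are the Markov scores of the majority tournament (see Laslier [8]).

| | $x$ | $y$ | $z$ |
|---|---|---|---|
| $x$ | 3, 1 | 0, 0 | 0, 0 |
| $y$ | 0, 0 | 2, 3 | 0, 0 |
| $z$ | 0, 0 | 0, 0 | 1, 2 |

Table 1: Positive Mass on a Pareto Dominated Convention

In Table 1, $x$ ties with both $y$ and $z$, while $y$ beats $z$ unanimously. The limiting distribution is $(3/9,\,5/9,\,1/9)$. The dominated convention $z$ is reached from $y$ by way of $x$, with player 1 initiating the first change and player 2 the second.

This contradicts Theorem 8 of FM. The proof given there takes the resistance of leaving a Pareto optimal convention to exceed $n$. In fact the resistance equals $n$ whenever some player prefers another convention, since that player adopts it without making a mistake. FM's theorem on common interest games is unaffected.

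## 4 Pareto Optimality

We first ask what the rankings alone imply about the stable conventions. If there is a common favorite, Lemma 2 settles the matter. If there is none, (2) turns out to be the only restriction.

**Theorem 5** *Let $P$ be a profile of strict rankings with no common favorite, and let $S\subseteq X$ be nonempty. There is a convention game with rankings $P$ whose set of stable conventions is $S$ if and only if $S$ contains every convention that overwhelms one of its members.*

**Proof.** Necessity follows from Theorem 3 and (2). For sufficiency, we first treat two special cases.

If $S=\{x\}$, let a player's off-diagonal payoff be 1 when he chooses $x$ and 0 otherwise. At any ballot $s_P(x,y)$, at most $n-2$ players choose $y$, so single-player improvements only move players to $x$. Thus $x$ is absorbing for $V_P$.

If $n=|S|=2$, both players rank the members of $S$ above all other conventions, and they disagree between the two. So $S$ is the top cycle, and zero off-diagonal payoffs work by Theorem 4.

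In the remaining cases write $S=\{x_1,\dots,x_k\}$, with indices modulo $k$. Here $k\ge2$, and $k\geq 3$ if $n=2$. Let $B$ consist of the off-diagonal profiles of two kinds:

- those that use only actions in $S$;
- those that use just two actions, $x\in S$ and $y\notin S$, with at most $n-2$ players choosing $y$.

No state in $B$ is adjacent to a convention outside $S$. By the hypothesis on $S$, every ballot $s_P(x,y)$ with $x\in S$ either belongs to $B$ or is a convention in $S$.

For $1\le r<n$, let $b_{j,r}$ be the profile at which the first $r$ players choose $x_{j+1}$ and the others choose $x_j$. Let $b_{j,n}$ be obtained from $b_{j,n-1}$ by changing player 1's action to $x_{j+2}$. These profiles are distinct members of $B$, and

$$\dots,\;b_{j,1},\;b_{j,2},\;\dots,\;b_{j,n},\;b_{j+1,1},\;\dots$$

is a cycle of adjacent profiles. Players 1 and $n$ both move along it, and $b_{j,1}$ is adjacent to the convention $x_j$.

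Every state in $B$ is joined to this cycle by a path in $B$. To see this, choose an action $x_j$ in use and move players to it until a single player $i$ remains. If $i=1$, move him to $x_{j+1}$. If $i\ne1$ and $n\ge3$, move $i$ to $x_{j+1}$, then player 1 to $x_{j+1}$, and then $i$ to $x_j$. If $i=n=2$, move him to $x_{j-1}$.

For $a$ on the cycle, let $\theta(a)$ be its successor. For other $a\in B$, let $\theta(a)$ be the next state on a shortest path in $B$ to the cycle. Set off-diagonal payoffs to zero outside $B$. On $B$, choose positive payoffs that make every move $a\to\theta(a)$ a strict gain for the mover. These inequalities are compatible, because $\theta$ has no cycle along which only one player moves. Finally, set the diagonal payoffs above all these values, in accordance with $P$.

Every state in $B$ now has order one. From any such state, the leading chain can exit $B$ only to a convention in $S$, and it can exit to each of them. Hence $h(a,\cdot)$ has support exactly $S$ for all $a\in B$.

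It follows that $S$ is closed for $V_P$ and so contains the recurrent class. By (2), that class contains a Pareto optimal convention $x$. Since $x$ is not a common favorite, some ballot $s_P(x,y)$ is off the diagonal, and this ballot lies in $B$. Therefore the recurrent class is all of $S$. ■

The set $S=X$ always satisfies the condition. So, in the absence of a common favorite, even a convention that everyone ranks last can be stable. With three players, to overwhelm is to win a majority, and so the top cycle is stable whatever the off-diagonal payoffs. In the three-player game of FM's Table 8, the selected convention is indeed the Condorcet winner.

Theorem 5 fits the off-diagonal payoffs to the rankings. We now fix those payoffs and let the rankings vary.

**Theorem 6** *Let $m\ge4$ and $n\geq 2$. For any off-diagonal payoffs, there is a profile of strict rankings at which a strictly Pareto dominated convention is stable.*

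**Proof.** Suppose not. Say that a coalition $G\subseteq N$ *carries $y$ against $x$* if $h(a,y)>0$, where $a$ is the profile at which the members of $G$ choose $y$ and the others choose $x$.

We first show that, for any such $a$, the distribution $h(a,\cdot)$ is concentrated on $\{x,y\}$. Take rankings in which everyone puts $x$ and $y$ above all other conventions and $s_P(x,y)=a$. The other conventions are dominated, so $x$ or $y$ is stable. By Theorem 3, so is every $z$ with $h(a,z)>0$, and hence $z\in\{x,y\}$. Consequently, if $G$ does not carry $y$ against $x$, then $N\setminus G$ carries $x$ against $y$.

Let $G$ be a smallest coalition that carries some $y$ against some $x$. It is nonempty. Choose $i\in G$ and put $G'=G\setminus\{i\}$. By minimality, $N\setminus G'$ carries any convention against any other. By (2), so does $N\setminus\{i\}$.

Take two more conventions $z$ and $v$. Let the rankings begin as follows, with all remaining conventions below these four:

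$$N\setminus G:\ x,v,z,y;\qquad G':\ y,x,v,z;\qquad i:\ z,y,x,v.$$

The transitions $x\to y$, $y\to z$, $z\to v$ and $v\to x$ are favored by exactly $G$, $N\setminus G'$, $N\setminus\{i\}$ and $N$, respectively. Each therefore has positive probability under $V_P$.

The remaining conventions are dominated, so one of these four is stable. Hence all four are. But everyone prefers $x$ to $v$, a contradiction. ■

The bound on $m$ cannot be lowered in general. When $m=3$ and $n$ is odd, the top cycle is either a Condorcet winner or a three-cycle, and a three-cycle cannot contain a unanimous comparison.

That the top cycle may contain dominated alternatives is well known; see Ferejohn and Grether [5]. The use of a smallest coalition is borrowed from the proof of Arrow's theorem [1].

## 5 Implementation by Random Sampling

In a convention game, each outcome corresponds to one action profile, and changing the outcome requires everyone to change his action. We now drop these two features. Section 5.1 characterizes the rules that can be obtained with four or more players. Section 5.2 shows that fewer players do not suffice.

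**Definition 4** *Let $X$ be a set of $m\geq2$ outcomes. An agreement form consists of finite action sets $A_i$; a set $C\subseteq A$ of agreements, no two of which are adjacent; a map $\gamma$ from $C$ onto $X$; and fixed payoffs on $A\setminus C$. Given a profile $P$ of strict rankings, player $i$'s payoff at an agreement depends only on its outcome and represents $P_i$. It exceeds all his payoffs on $A\setminus C$.*

Every agreement is a strict Nash equilibrium. Moreover, the single-player improvements are the same for every $P$. Preferences can therefore affect the dynamics only through simultaneous sampling.

A *rule* $\phi$ assigns a lottery on $X$ to each profile of strict rankings. It is *unanimous* if it selects the common favorite with certainty whenever there is one. A form *implements* $\phi$ if, at every $P$, the limiting distribution satisfies $\mu(\gamma^{-1}(x))=\phi(P)(x)$ for all $x\in X$.

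### 5.1 Four or More Players

The form we construct keeps a hypothesis $Q$ about the rankings and tests it, one comparison at a time. If the hypothesis passes, play rests at the outcomes prescribed by $\phi(Q)$ and then tests it again. If it fails, play moves to the next hypothesis. Testing a true hypothesis takes on the order of $\varepsilon^{-2}$ periods, while resting takes on the order of $\varepsilon^{-3}$. So the tests receive no mass in the limit.

Retaining a hypothesis until it fails a test is an idea familiar from Foster and Young [6]. Computing an outcome as a modular sum is familiar from the modulo games of implementation theory, as in Saijo [12].

**Theorem 7** *Let $n\ge4$. A rule is implemented by some agreement form if and only if it is unanimous and all its probabilities are rational.*

**Proof.** Limiting distributions are rational, and Lemma 2 applied to $Y=\gamma^{-1}(x)$ shows that every form selects a common favorite $x$. This proves necessity. It also shows that, for sufficiency, we need only consider the set $\mathcal Q$ of profiles with no common favorite. The proof of sufficiency has five parts.

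*Part (i). The form.* Identify $X$ with the integers modulo $m$. The form is built from *cells*. A cell $\sigma$ specifies two distinct players $i,j$, called its *subjects*, two outcomes $x_0,x_1$, and a *depth* $r\in\{0,1\}$.

The two subjects jointly own a *bit*. Each pair consisting of one subject and one non-subject jointly owns a *register*, with values in $\{0,1,\dots,m\}$. A player's $\sigma$-*action* consists of the label $\sigma$ and a reported value for each thing he owns.

A list of $\sigma$-actions, for some or all of the players, is *consistent* if no two joint owners in it report different values. A complete profile of $\sigma$-actions is an agreement if it is consistent, and is called a *dispute* otherwise. There are no other agreements.

Write an agreement as $(\sigma,\beta,\zeta)$, where $\beta$ is the bit and $\zeta=(\zeta_K)$ lists the registers. Its outcome is

$$\gamma(\sigma,\beta,\zeta)=\begin{cases}x_\beta&\text{if at most } r \text{ registers are nonzero,}\\ \sum_K\zeta_K \bmod m&\text{otherwise.}\end{cases}$$

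This map is onto $X$. The *entrance* of the cell is $e(\sigma)=(\sigma,0,0)$.

Agreements in different cells are at distance $n$. Distinct agreements in one cell are at distance at least two, with equality exactly when they differ only in the bit or only in one register.

For each $Q\in\mathcal Q$, form a cyclic list of cells, consisting of *tests* followed by *rests*. All cells in all lists have distinct labels.

- There is one test for each pair of players $i<j$ and each unordered pair of distinct outcomes. Its subjects are $i,j$. The outcomes are named so that $Q_i$ ranks $x_0$ above $x_1$. If $Q_j$ agrees, the depth is 0 and the *expected bits* of $i$ and $j$ are $(0,0)$. Otherwise the depth is 1 and the expected bits are $(0,1)$.
- For each outcome $x$ there are $M_Q(x)$ rests, each with subjects $1,2$, depth 1, and $x_0=x_1=x$. The nonnegative integers $M_Q(x)$, not all zero, are chosen in Part (v).

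Order $\mathcal Q$ cyclically. Given a cell $\sigma$ in the list of $Q$ and the bits reported by its subjects, the *destination* is the next cell in that list, with one exception. If $\sigma$ is a test and the bits are not the expected ones, the destination is the first cell in the list of the profile following $Q$. The destination always differs from $\sigma$.

Besides his $\sigma$-actions for all cells $\sigma$, each player has one action $[\tau]$, called a *flag*, for each cell $\tau$. At a non-agreement $a$, player $u$ receives 1 in the following three cases and 0 otherwise.

(F1) Some other player holds a flag, the lowest-numbered such player holds $[\tau]$, and $a_u=e_u(\tau)$.

(F2) No other player holds a flag, the others' actions do not all belong to one cell, and $a_u$ is a flag.

(F3) The others' actions form an inconsistent list of $\sigma$-actions, $u$ is not a subject of $\sigma$, and $a_u$ is the flag of the destination determined by $\sigma$ and the subjects' reported bits.

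*Part (ii). Non-agreements.* At a dispute in $\sigma$, everyone receives 0. A single-player improvement either produces an adjacent agreement or raises the flag $[\tau]$ of the destination under (F3). A move of the second kind is always available. Indeed, two joint owners who disagree include a subject, so they and the subjects number at most three. Any other player can raise the flag.

Once that flag is raised, the leading chain proceeds to $e(\tau)$ with certainty. The other players switch one at a time to their entrance actions under (F1), and they have no other improvement. Until the last of them has switched, the flag holder receives 1, first under (F3) and then under (F2), and he cannot produce an agreement. After that, his only improvement is to complete $e(\tau)$.

From every other non-agreement there is also a path of single-player improvements to an entrance:

- If there is no flag, two players use different cells, and a third gains by raising a flag under (F2).
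- If there are several flags, any flag holder gains by lowering his flag and complying with (F1).
- If there is exactly one flag, the others can comply with it, after which its holder can complete the entrance.

In particular, every non-agreement has order one.

*Part (iii). Agreements.* Fix the true profile $P\in\mathcal Q$. At an agreement, only other agreements can be effective trials, so the order is at least two. Call an agreement *pinned* if its cell has depth 1 and $\zeta=0$, and *free* otherwise.

Consider a free agreement $(\sigma,\beta,\zeta)$ with outcome $x$. Call a register *usable* if at least $r$ other registers are nonzero. By giving it a suitable nonzero value, its owners can try a free agreement with any outcome other than $x$. At most one register is not usable. The pairs that own registers form the complete bipartite graph $K_{2,n-2}$, which remains connected when one edge is deleted. So the usable pairs connect all the players.

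If the players disagree about $x$ versus some $y$, then the members of some usable pair disagree. When they try $y$, exactly one adopts, and the result is a dispute.

If there is no such $y$, all players prefer the same set of outcomes to $x$. This set is nonempty because there is no common favorite, so it contains player 1's favorite. Any usable pair can move to a free agreement with that outcome. There the previous case applies, again because there is no common favorite.

Thus *a free agreement has order two, and a leading path goes from it to a dispute without changing the bits.*

Now consider a pinned agreement $(\sigma,\beta,0)$. The only agreement at distance two that can have a different outcome is $(\sigma,1-\beta,0)$. If some subject prefers $x_{1-\beta}$ to $x_\beta$, the order is two and this is the only leading trial.

Otherwise, choose a player who prefers some $y$ to $x_\beta$. He owns at least two registers. Giving two of them nonzero values with sum $y$ modulo $m$ is an effective trial at distance three. Its result is a dispute or a free agreement, with the bits unchanged.

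Thus *a pinned agreement at which neither subject prefers $x_{1-\beta}$ has order three, and a leading path goes from it to a dispute without changing the bits.*

At a pinned agreement of order two, the leading trial results in a dispute or in a pinned agreement of order three. We conclude that every state has order at most three. Using Part (ii), we also conclude that a leading path goes from every state to some entrance.

*Part (iv). The recurrent class.* In a test, call the bits *truthful* if each subject reports the index of the outcome that he prefers under $P$.

At the entrance of a test, either the bits are already truthful, or trying $(\sigma,1,0)$ is a leading trial whose result makes them so. If the truthful bits differ, the state is then a dispute. If they coincide, Part (iii) gives a leading path to a dispute with the same bits. So from the entrance of any test, the leading chain can reach the destination determined by the truthful bits. From the entrance of any rest, it can reach the next cell in the list.

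If $Q\ne P$, the truthful bits differ from the expected ones in some test in the list of $Q$. The chain can therefore pass from any entrance in that list to the following list. In the list of $P$, the truthful bits are always the expected ones.

Hence the first entrance in the list of $P$ can be reached from every state. The leading chain thus has a unique recurrent class $E$, consisting of the states reachable from that entrance.

*Part (v). The masses.* We follow the leading chain from the entrance of each cell in the list of $P$ until a flag is raised.

In a test of depth 0, every agreement is free and has order two. Changing the bit from 0 to 1 either leaves the outcome unchanged or replaces $x_0$ by $x_1$, which both subjects dislike. So leading trials at agreements with bit 0 change only a register. If a dispute results, both subjects report 0, and every adjacent agreement also has bit 0. The bits therefore remain $(0,0)$.

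In a test of depth 1, the subjects disagree, so both pinned agreements have order two. From either one, the leading trial results in the dispute with bits $(0,1)$ and all registers zero. The only agreements adjacent to this dispute are the two pinned ones.

Thus in either kind of test, the chain visits only states of order at most two, and it leaves with the expected bits.

In a rest for $x$, the states of order three are the two pinned agreements, and both have outcome $x$. Leading trials at agreements have distance at most $3<n$, so they do not reach another cell. The chain leaves the rest only by way of a flag.

Within $E$, then, the chain goes round the list of $P$, passing through each cell once per round. Every state of order three in $E$ is a pinned agreement of a rest.

Let $\kappa_P(x)$ be the expected sum of $1/c(a)$ over the visits to pinned agreements $a$ during one passage through a rest for $x$. This number is positive. It is rational, because it is computed from a finite absorbing chain with rational transition probabilities. It depends only on $P$, $x$, $n$ and $m$, since neither the leading moves within a rest nor the number of ways to raise a flag there depends on the other cells.

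The stationary mass $\nu(a)$ is proportional to the expected number of visits to $a$ per round. By Lemma 1, $\mu$ is concentrated on agreements, and $\mu(\gamma^{-1}(x))$ is proportional to $M_P(x)\kappa_P(x)$. For each $P\in\mathcal Q$, choose the integers $M_P(x)$ proportional to the rational numbers $\phi(P)(x)/\kappa_P(x)$. The resulting form implements $\phi$. ■

With four or more players, Theorem 7 covers the plurality, Borda and Copeland rules with ties broken uniformly, as well as random dictatorship. By Part (ii), the games used have FM's weak finite improvement property.

Cabrales and Serrano [3] showed that implementation in the recurrent classes of unilateral better-reply dynamics requires a variant of Maskin's [9] monotonicity condition. In [4] they added uniform mistakes. They showed that, in economic environments with at least five agents, any strongly efficient social choice function satisfying a security condition is then implementable in stochastically stable states.

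Their dynamics and environment differ from ours, so the results are not nested. Theorem 7 needs neither monotonicity nor efficiency, implements lotteries exactly, and gives conditions that are necessary as well as sufficient.

### 5.2 Two or Three Players

With at most three players, the time that a rule must spend resting at an outcome is long enough for everyone to stumble on that resting place together. This imposes a further restriction.

**Theorem 8** *Let $n\in\{2,3\}$, and let $\phi$ be implemented by an agreement form. Suppose that each player prefers the same set of outcomes to $y$ at $P$ as at $P'$, and that $\phi(P')(y)=1$. If $y$ overwhelms some $x$ at $P$ with $\phi(P)(x)>0$, then $\phi(P)(y)>0$.*

*Consequently, when $n\in\{2,3\}$ and $m\ge3$, some deterministic, Pareto efficient rule is not implemented by any agreement form.*

**Proof.** Put $Y=\gamma^{-1}(y)$ and $D=C\setminus Y$. Let $t_\varepsilon(a)$ be the expected number of periods spent in $Y$ before the first visit to $D$, starting from $a$. It is zero on $D$. Transitions out of states not in $D$ are the same at $P$ and $P'$, so $t_\varepsilon$ is the same at both profiles. By the Markov property, its maximum $t^*_\varepsilon$ is attained at some $b_\varepsilon\in Y$.

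At either profile, decomposing the process into excursions from $D$ gives

$$\mu_\varepsilon(Y)=\sum_{a\in D}\mu_\varepsilon(a)\sum_{a'}p_\varepsilon(a,a')\,t_\varepsilon(a').\tag{3}$$

At $P'$, the left side tends to one and $\mu_\varepsilon(D)=O(\varepsilon)$. Agreements are left with probability $O(\varepsilon^2)$. So (3) gives $t^*_\varepsilon\ge\eta\varepsilon^{-3}$ for some $\eta>0$ and all small $\varepsilon$.

At $P$, take a stable agreement $a$ with outcome $x$. With probability at least $\varepsilon^3/2$, the trial at $a$ is $b_\varepsilon$ and no mistake is made. Because $y$ overwhelms $x$, the next state $a'$ is then either $b_\varepsilon$ or a non-agreement adjacent to it. In the second case, the first change of state from $a'$ leads to $b_\varepsilon$ with probability bounded away from zero. So $t_\varepsilon(a')$ is at least a fixed positive multiple of $t^*_\varepsilon$. By (3), $\mu_\varepsilon(Y)$ is bounded away from zero, which proves the first claim.

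For the second claim, let players $1,\dots,n-1$ rank $y$ first at $P$, and let player $n$ rank $x\neq y$ first. Obtain $P'\neq P$ by changing player 1's ranking below $y$. Consider the rule that selects $x$ at $P$ and player 1's favorite at every other profile. It is deterministic and Pareto efficient, and it violates the first claim. ■

The Borda rule is also excluded when there are three players and four outcomes. Let players 1 and 2 have the ranking $y,x,z,v$, and let player 3 have $x,z,v,y$. The unique Borda winner is $x$, although $y$ overwhelms $x$. If players 1 and 2 change to $y,v,z,x$, no comparison involving $y$ changes, but $y$ becomes the unique winner.

## 6 Conclusions

When samplers with different preferences try something together, each keeps or drops it according to his own taste. Their actions then record a comparison, and the payoffs from miscoordination determine what is done with that record. In convention games this produces pairwise voting, and in conformist games it produces majority rule. With at least four players, a designer who controls both the agreements and the penalties can use the same effect to obtain any unanimous rule with rational probabilities.

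These results assume strict rankings and concern the very long run. In a convention game, a vote occurs only once in about $\varepsilon^{-n}$ periods. The forms in Theorem 7 are large, and they rely on penalties that can be aimed at individual players. We have not determined which rules can be implemented when all disagreements are equally bad, and for two or three players we have given only necessary conditions.
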